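# Covariance Estimation with Projected Data: A Corrected Consistency Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Decurninge and Guillaud on the almost sure convergence of the maximum likelihood covariance estimator from noisy projections of Gaussian vectors. We show that it is false as published, because its condition on the pilots does not make the covariance identifiable. For bounded pilots and a known positive noise variance, we prove its full conclusion under a corrected condition, which is equivalent to identifiability when the pilots are periodic or i.i.d. The proof is short and self-contained, and uses no law of large numbers. Under the published hypotheses, it shows that the estimator stays bounded and recovers the projected covariances on average.**

## I. Introduction

Channel estimation in Massive MIMO (Multiple-Input Multiple-Output) systems benefits from knowledge of the spatial covariance of the channel, which must itself be learned through short, time-varying pilots. Decurninge and Guillaud [1] treat this task as maximum likelihood (ML) estimation from projected data. Their main theorem asserts almost sure (a.s.) convergence of the ML estimator when the pilots are uniformly well conditioned and excite every direction of the channel space.

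Identifiability from compressed observations is studied in [2] for linearly parameterized covariances, and in [3] for diagonal covariances under time-varying pilot allocation. A different estimator, based on independent random projections, is analyzed in [4].

For the ML estimator in the model of [1], the only argument we know is the sketch given there, which checks the hypotheses of a general theorem of Hoadley [5]. The standard direct route for Gaussian covariance models is presented in [6, Sec. 3.1], for a compact parameter set and convergence in probability. Both routes require the estimator to be confined to a compact set, a locally uniform law of large numbers, and a quadratic lower bound on the Kullback–Leibler divergence.

In this article, we first show that **the theorem of [1] is false as stated**. We then replace its excitation condition by the one that its argument needs, an analogue of [6, eq. (10)], and prove its conclusion with no further assumption. The parameter set remains unbounded, the linear structure is arbitrary, and the true covariance may be singular. The lower bound on the pilots assumed in [1] is not needed.

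The proof compares two bounds on one integral. Integrated over the poorly fitting covariances, the square root of the likelihood ratio has a small mean. A single poorly fitting covariance that is as likely as the true one would make this integral large, since slightly increasing a covariance can barely decrease its likelihood. No preliminary confinement of the estimator, law of large numbers or Hessian is involved.

The tools have well-known origins. Square roots of likelihood ratios are classical in ML theory [7]. Wong and Shen [8] combine them with bracketing, whose role is played here by a one-sided perturbation bound. Walker and Hjort [9] integrate them over the parameter to prove Bayesian consistency. Our contribution, besides the correction, is to show that two elementary matrix inequalities make these ideas work on the whole cone of covariances at once.

Section II fixes the model. Section III gives the counterexample and the corrected theorem, and Section IV checks the corrected condition for common pilot designs. The theorem is proved in Appendix A.

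## II. Problem Statement

As in [1], the observations $\mathbf y_t=\mathbf P_t^H\mathbf h_t+\mathbf n_t$ are independent, with

$$\mathbf y_t\sim\mathcal{CN}(\mathbf 0,\mathbf\Sigma_t(\mathbf R)),\qquad \mathbf\Sigma_t(\mathbf S)=\mathbf P_t^H\mathbf S\mathbf P_t+\sigma^2\mathbf I_{L_t}.$$

The noise variance $\sigma^2$ and the pilots $\mathbf P_t\in\mathbb C^{N\times L_t}$ are known. The pilots are deterministic unless stated otherwise. The channel covariance $\mathbf R$ belongs to the closed convex cone $\mathcal C=\{\mathbf S\in\mathcal S:\mathbf S\succeq0\}$, where $\mathcal S$ is a given linear subspace of $\mathbb C^{N\times N}$. An ML estimate is any minimizer over $\mathcal C$ of

$$\mathcal L_T(\mathbf S)=\sum_{t=1}^T\Big[\log\det\mathbf\Sigma_t(\mathbf S)+\mathbf y_t^H\mathbf\Sigma_t(\mathbf S)^{-1}\mathbf y_t\Big].\tag{1}$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The part of a matrix $\mathbf D$ that the pilots reveal is measured by the seminorm

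$$\|\mathbf D\|_T=\Big(\frac1T\sum_{t=1}^T\|\mathbf P_t^H\mathbf D\mathbf P_t\|^2\Big)^{1/2}.$$

## III. Asymptotic Properties of the ML Estimator

### A. A counterexample to the published statement

Theorem 1 of [1] asserts that the ML estimate tends to $\mathbf R$ a.s. if $\sigma^2>0$, if $P_{\min}^2\mathbf I\preceq\mathbf P_t^H\mathbf P_t\preceq P_{\max}^2\mathbf I$ for some constants $P_{\min},P_{\max}>0$ and all $t$, and if

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\mathbf P_t^H\mathbf x\|^4>0\quad\text{for all }\mathbf x\ne\mathbf 0.\tag{2}$$

Take $N=2$, $\mathcal S=\mathbb C^{2\times2}$ and $\sigma=1$, and let $\mathbf P_t$ alternate between the coordinate vectors $\mathbf e_1$ and $\mathbf e_2$. Then $\mathbf P_t^H\mathbf P_t=1$ and the limit in (2) is $(|x_1|^4+|x_2|^4)/2$, so all the hypotheses hold. However, the two covariances

$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$$

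both produce i.i.d. $\mathcal{CN}(0,2)$ observations. No estimator converges to the truth in both cases.

A favorable choice among minimizers does not save the statement. Take $\mathbf R=\mathbf I$ and change only $\mathbf P_1$, to $(\mathbf e_1+\mathbf e_2)/\sqrt2$. The hypotheses still hold. Now $\mathrm{Re}\,S_{12}$ enters (1) only through $\log s+|y_1|^2/s$, where $s=1+(S_{11}+S_{22})/2+\mathrm{Re}\,S_{12}$. Every positive definite minimizer therefore has $s=|y_1|^2$. A sequence of minimizers can tend to $\mathbf I$ only if $|y_1|^2=2$, which has probability zero.

The error lies in the last inequality of [1, App. A]. If $\mathbf S-\mathbf R$ has the spectral decomposition $\sum_i\lambda_i\mathbf x_i\mathbf x_i^H$, then

$$\|\mathbf P_t^H(\mathbf S-\mathbf R)\mathbf P_t\|^2=\sum_{i,j}\lambda_i\lambda_j|\mathbf x_i^H\mathbf P_t\mathbf P_t^H\mathbf x_j|^2.$$

The lower bound in [1] retains only the terms with $i=j$, but the other terms can be negative.

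### B. Corrected statement

What that step needs is

$$\liminf_{T\to\infty}\|\mathbf S-\mathbf R\|_T>0\quad\text{for all }\mathbf S\in\mathcal C\setminus\{\mathbf R\}.\tag{3}$$

Condition (2) is the same inequality, tested only on the matrices $\mathbf S=\mathbf R+\mathbf x\mathbf x^H$.

**Theorem 1.** *Let $\sigma^2>0$, $\mathbf R\in\mathcal C$, and $\mathbf P_t^H\mathbf P_t\preceq P_{\max}^2\mathbf I$ for all $t$. With probability one, the following holds for every sequence $\hat{\mathbf R}_T\in\mathcal C$ such that $\mathcal L_T(\hat{\mathbf R}_T)\le\mathcal L_T(\mathbf R)$ for all large $T$.*

1. *Under (3), $\hat{\mathbf R}_T\to\mathbf R$.*
2. *Under (2) or (3), $\hat{\mathbf R}_T$ is bounded and $\|\hat{\mathbf R}_T-\mathbf R\|_T=O\big(\sqrt{(\log T)/T}\big)$.*

*Under either condition, ML estimates exist for all large $T$, and any choice of them is such a sequence.*

Part 1 is the conclusion claimed in [1]. Part 2 holds in particular under the published hypotheses.

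### C. Special case of periodic or i.i.d. pilots

For these pilots, condition (3) excludes only the cases where $\mathbf R$ is not identifiable. Suppose that the pilots are periodic, or that they are bounded, i.i.d. and independent of the channels and noise. In the second case, Theorem 1 is applied conditionally on the pilots.

Then $\|\mathbf D\|_T^2\to q(\mathbf D)$, where $q(\mathbf D)$ is the average over one period, or the expectation, of $\|\mathbf P_t^H\mathbf D\mathbf P_t\|^2$. For i.i.d. pilots this holds a.s. for all $\mathbf D$ at once, by the strong law applied to the finitely many coefficients of the quadratic form.

Thus (3) fails exactly when $q(\mathbf S-\mathbf R)=0$ for some $\mathbf S\in\mathcal C\setminus\{\mathbf R\}$. This means that $\mathbf\Sigma_t(\mathbf S)=\mathbf\Sigma_t(\mathbf R)$ for all $t$ (a.s.), i.e. that the data have the same law under $\mathbf S$ and $\mathbf R$. No estimator is then consistent at both.

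## IV. Application to Massive MIMO Pilots

### A. Downlink case

Suppose that the columns of each $\mathbf P_t$ are distinct members of an orthonormal basis $\mathbf f_1,\dots,\mathbf f_N$. Let $\nu_{ij,T}$ be the fraction of the first $T$ slots that use both $\mathbf f_i$ and $\mathbf f_j$. Then

$$\|\mathbf D\|_T^2=\sum_{i,j}\nu_{ij,T}\,|\mathbf f_i^H\mathbf D\mathbf f_j|^2,$$

so (3) holds if $\liminf_T\nu_{ij,T}>0$ for all $i,j$. Condition (2) requires this only for $i=j$.

Suppose instead that the pilots have $L$ columns, all drawn independently and uniformly on the unit sphere, as in the simulations of [1]. We may take $P_{\max}^2=L$. If $q(\mathbf D)=0$, then $\mathbf p^H\mathbf D\mathbf p=0$ for every unit vector $\mathbf p$, so $\mathbf D=\mathbf 0$. Hence (3) holds a.s.

### B. Uplink case

When $K$ users send bounded pilots $\mathbf p_{k,t}$, the space $\mathcal S$ consists of block-diagonal matrices and $\mathbf P_t^H=[\mathbf p_{1,t},\dots,\mathbf p_{K,t}]\otimes\mathbf I$. Let $\mathbf G_T$ have entries $\frac1T\sum_{t\le T}|\mathbf p_{k,t}^H\mathbf p_{l,t}|^2$. For Hermitian $\mathbf D=\mathrm{diag}(\mathbf D_1,\dots,\mathbf D_K)$,

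$$\|\mathbf D\|_T^2=\sum_{k,l}[\mathbf G_T]_{kl}\,\mathrm{Tr}(\mathbf D_k\mathbf D_l)\ge\lambda_{\min}(\mathbf G_T)\|\mathbf D\|^2.$$

Therefore $\liminf_T\lambda_{\min}(\mathbf G_T)>0$ implies (3). This is a counterpart of the rank condition of [3].

## V. Conclusion

Exciting every channel direction does not suffice for consistent covariance estimation. For bounded pilots and a known positive noise variance, condition (3) does suffice, and the proof reduces to bounding one integral from above and below. The condition is equivalent to identifiability for periodic or i.i.d. pilots. We do not claim that it is necessary for arbitrary pilot sequences.

## Appendix A: Proof of Theorem 1

Divide $\mathbf y_t$ by $\sigma$ and $\mathbf P_t$ by $P_{\max}$, and multiply the matrices in $\mathcal C$ by $P_{\max}^2/\sigma^2$. This changes $\mathcal L_T$ by an additive constant, so we may assume $\sigma=P_{\max}=1$. Then $\|\mathbf P_t^H\mathbf D\mathbf P_t\|\le\|\mathbf D\|$, and hence $\|\mathbf D\|_T\le\|\mathbf D\|$.

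Let $m$ be the dimension of the real span of $\mathcal C$; the case $m=0$ is trivial. Volumes and integrals refer to Lebesgue measure on this span. For $\mathbf S\in\mathcal C$ and $T\ge2$, set

$$a=1+\|\mathbf R\|,\qquad b(\mathbf S)=a+\|\mathbf S-\mathbf R\|,\qquad \varepsilon_T=\sqrt{10(m+2)(\log T)/T}.$$

The square root of the likelihood ratio is $\Lambda_T(\mathbf S)=e^{(\mathcal L_T(\mathbf R)-\mathcal L_T(\mathbf S))/2}$. We bound from both sides

$$Z_T=\int_{\mathcal B_T}\Lambda_T(\mathbf S)\,d\mathbf S,\qquad \mathcal B_T=\{\mathbf S\in\mathcal C:\|\mathbf S-\mathbf R\|_T\ge\varepsilon_Tb(\mathbf S)\}.$$

*1) Upper bound.* Fix $\mathbf S\in\mathcal C$ and $t$. Write $b=b(\mathbf S)$, $\mathbf A=\mathbf\Sigma_t(\mathbf R)\preceq a\mathbf I$ and $\mathbf B=\mathbf\Sigma_t(\mathbf S)\preceq b\mathbf I$. The $t$-th factor of $\Lambda_T(\mathbf S)$ has mean

$$\rho_t=\int\frac{e^{-\mathbf y^H(\mathbf A^{-1}+\mathbf B^{-1})\mathbf y/2}}{\pi^{L_t}\sqrt{\det\mathbf A\det\mathbf B}}\,d\mathbf y=\frac{\sqrt{\det\mathbf A\det\mathbf B}}{\det\big((\mathbf A+\mathbf B)/2\big)}.$$

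Put $\mathbf X=\mathbf A^{-1/2}(\mathbf B-\mathbf A)\mathbf B^{-1/2}$. Taking determinants in the identity

$$(\mathbf A+\mathbf B)\mathbf B^{-1}(\mathbf A+\mathbf B)=4\mathbf A+(\mathbf B-\mathbf A)\mathbf B^{-1}(\mathbf B-\mathbf A)$$

gives

$$\rho_t^{-2}=\det\Big(\mathbf I+\frac{\mathbf X\mathbf X^H}4\Big)\ge1+\frac{\|\mathbf X\|^2}4\ge1+\frac{\|\mathbf B-\mathbf A\|^2}{4ab}\ge\Big(1+\frac b{4a}\Big)^{\|\mathbf B-\mathbf A\|^2/b^2}.\tag{4}$$

The last step is Bernoulli's inequality $1+wu\ge(1+u)^w$, with $u=b/(4a)$ and $w=\|\mathbf B-\mathbf A\|^2/b^2\in[0,1]$.

Let $g(\mathbf S)=1+b(\mathbf S)/(4a)$, and note that $g\ge5/4>e^{1/5}$. For $\mathbf S\in\mathcal B_T$, the exponents in (4) sum over $t\le T$ to at least $T\varepsilon_T^2$. By independence, and since $5(m+2)\log T\ge m+1$,

$$\mathbb E\Lambda_T(\mathbf S)=\prod_{t\le T}\rho_t\le g(\mathbf S)^{-5(m+2)\log T}\le(5/4)^{m+1}\,T^{-m-2}\,g(\mathbf S)^{-m-1}.$$

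Since $g$ grows linearly, $g^{-m-1}$ is integrable in dimension $m$. Tonelli's theorem gives $\mathbb EZ_T=O(T^{-m-2})$. Thus $\sum_TT^mZ_T$ has finite mean, and

$$T^mZ_T\to0\quad\text{a.s.}\tag{5}$$

The rest of the proof is deterministic. Fix an outcome for which (5) holds.

*2) Lower bound.* The set $\mathcal U=\{\mathbf E\in\mathcal C:\mathrm{Tr}\,\mathbf E\le1\}$ is convex, contains $\mathbf 0$ and has the same span as $\mathcal C$. It therefore has volume $v>0$.

Let $\mathbf S\in\mathcal C$ and $\mathbf S'\in\mathbf S+\mathcal U/T\subset\mathcal C$. The matrix $\mathbf F_t=\mathbf\Sigma_t(\mathbf S')-\mathbf\Sigma_t(\mathbf S)$ is positive semidefinite, with trace at most $1/T$. Passing from $\mathbf S$ to $\mathbf S'$ does not increase the quadratic terms in (1). It increases each log-determinant by at most $\mathrm{Tr}(\mathbf\Sigma_t(\mathbf S)^{-1}\mathbf F_t)\le1/T$, because $\mathbf\Sigma_t(\mathbf S)\succeq\mathbf I$. Hence

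$$\mathcal L_T(\mathbf S')\le\mathcal L_T(\mathbf S)+1.\tag{6}$$

Suppose now that $\mathcal L_T(\mathbf S)\le\mathcal L_T(\mathbf R)$ and $\|\mathbf S-\mathbf R\|_T\ge2\varepsilon_Tb(\mathbf S)$. Since $\|\mathbf S'-\mathbf S\|\le1/T$, the triangle inequality gives

$$\|\mathbf S'-\mathbf R\|_T-\varepsilon_Tb(\mathbf S')\ge\varepsilon_Tb(\mathbf S)-(1+\varepsilon_T)/T\ge0,$$

where we used $b(\mathbf S)\ge1$ and $(T-1)\varepsilon_T\ge1$. So $\mathbf S+\mathcal U/T\subset\mathcal B_T$, and (6) yields $Z_T\ge e^{-1/2}vT^{-m}$. By (5), such an $\mathbf S$ exists for only finitely many $T$. Consequently,

$$\|\hat{\mathbf R}_T-\mathbf R\|_T<2\varepsilon_T\big(a+\|\hat{\mathbf R}_T-\mathbf R\|\big)\quad\text{for all large }T.\tag{7}$$

*3) Convergence.* Suppose that $d_T=\|\hat{\mathbf R}_T-\mathbf R\|\ge\delta>0$ along a subsequence. By convexity, $\mathbf S_T=\mathbf R+\delta(\hat{\mathbf R}_T-\mathbf R)/d_T$ lies in $\mathcal C$. Along a further subsequence it tends to some $\mathbf S\in\mathcal C$ with $\|\mathbf S-\mathbf R\|=\delta$. Along that subsequence, (7) gives

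$$\|\mathbf S-\mathbf R\|_T\le\|\mathbf S-\mathbf S_T\|+2\varepsilon_T(a+\delta)\to0.$$

This contradicts (3) and proves part 1.

*4) Part 2 and existence.* Either condition gives $\liminf_T\|\mathbf S\|_T>0$ for every nonzero $\mathbf S\in\mathcal C$. Under (3), apply the condition to $\mathbf R+\mathbf S$. Under (2), choose $\mathbf x\ne\mathbf 0$ with $\mathbf S\succeq\mathbf x\mathbf x^H$, so that $\|\mathbf P_t^H\mathbf S\mathbf P_t\|\ge\|\mathbf P_t^H\mathbf x\|^2$.

It follows that, for some $\kappa>0$ and all large $T$,

$$\|\mathbf S\|_T\ge\kappa\|\mathbf S\|\quad\text{for all }\mathbf S\in\mathcal C.\tag{8}$$

Otherwise there would be $T_j\to\infty$ and unit-norm $\mathbf S_j\to\mathbf S$ in $\mathcal C$ with $\|\mathbf S_j\|_{T_j}\to0$. Then $\|\mathbf S\|_{T_j}\le\|\mathbf S-\mathbf S_j\|+\|\mathbf S_j\|_{T_j}\to0$, which we have just excluded.

By (7) and (8),

$$\kappa\|\hat{\mathbf R}_T\|\le\|\mathbf R\|+2\varepsilon_T\big(a+\|\mathbf R\|+\|\hat{\mathbf R}_T\|\big)$$

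for large $T$. Since $\varepsilon_T\to0$, the sequence $\hat{\mathbf R}_T$ is bounded, and (7) gives the rate in part 2.

Finally, for large $T$ and all $\mathbf S\in\mathcal C$,

$$\mathcal L_T(\mathbf S)\ge\max_{t\le T}\log\big(1+\|\mathbf P_t^H\mathbf S\mathbf P_t\|\big)\ge\log(1+\kappa\|\mathbf S\|).$$

The continuous function $\mathcal L_T$ therefore attains its minimum on the closed set $\mathcal C$, and this minimum is at most $\mathcal L_T(\mathbf R)$. ■
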